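# Word equations and the limits of integrality theorems for maximum multiflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai proved that the weighted maximum multiflow problem has bounded fractionality exactly when the tight span of the terminal weight has dimension at most 2. We show that fractionality 2 admits no comparable description. For every system of word equations over two letters, the length vectors of its solutions form, up to an affine bijection, an affine section of the set of rational metrics of fractionality at most 2. By the recent undecidability of word equations with length constraints, no algorithm decides, given a terminal set and linear equations on the distances, whether some rational metric satisfying them has fractionality at most 2. The same holds for integrality in inner Eulerian graphs. Our construction also addresses Hirai's two questions on blow-ups. There is a weakly-integral commodity graph on eight terminals that is not sparsible, and recognizing sparsible graphs is at least as hard as the existential theory of free groups, hence NP-hard.

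## 1 Introduction

Consider an undirected graph $G=(V,E)$ with capacities $c:E\to\mathbf Z_+$, terminals $S\subseteq V$, and a terminal weight $\mu:\binom S2\to\mathbf Q_+$. A *multiflow* $f$ assigns a value $f(P)\ge0$ to each simple path $P$ between distinct terminals $s_P,t_P$, so that the total value on each edge $e$ is at most $c(e)$. We study the following problem.

**$\mu$-MFP:** Maximize $\sum_P\mu(s_P,t_P)f(P)$ over all multiflows $f$.

The *fractionality* $\operatorname{frac}(\mu)$ is the smallest $k$ such that every $G$ has an optimal multiflow with values in $\frac1k\mathbf Z$, or $+\infty$ if there is none. A graph is *inner Eulerian* if the capacities at each nonterminal node have an even sum. We call $\mu$ *Eulerian-integral* if every inner Eulerian graph has an integral optimal multiflow. Doubling the capacities shows that such a weight has fractionality at most 2. Classical examples of fractionality 2 are two-commodity flows [9], free multiflows [2, 16], and the metric of $K_{2,r}$ [13].

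Karzanov [10] asked which 0-1 weights have finite fractionality. Hirai answered this for all weights, in terms of the tight span $T_\mu$. The necessity of the condition had been shown in [12, 6].

**Theorem 1.1** ([8]). *The fractionality of $\mu$ is finite if and only if $\dim T_\mu\le2$. In that case it is at most 24.*

For metrics, Dress [3] expressed this condition by linear inequalities on six points at a time. Thus the metrics of finite fractionality on $S$ form a finite union of explicit polyhedral cones. In particular, one can decide whether a given affine subspace contains one.

It is natural to seek a similar description of fractionality 2. For 0-1 weights, Karzanov found one; see [8, Section 7.3]. For general weights, [8, Section 6] gives a broad geometric sufficient condition. Our main result shows that the classification cannot be refined in this way.

**Theorem 1.2.** *No algorithm decides, given a finite set $S$ and linear equations defining an affine subspace $L\subseteq\mathbf Q^{\binom S2}$, whether $L$ contains a metric of fractionality at most 2. The same is true for Eulerian-integral metrics. Both statements remain true on inputs for which every metric $\mu\in L$ satisfies $\dim T_\mu\le2$.*

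This follows from a universality theorem. A *word system* $\mathcal E$ has unknowns $x_1,\dots,x_n$, which range over possibly empty words in two letters $a,b$. It consists of finitely many equations $U=U'$ between words in $a,b,x_1,\dots,x_n$, and finitely many rational linear equations on the lengths $|x_i|$. The *length vector* of a solution is $(|x_1|,\dots,|x_n|)$.

Let $\Lambda(\mathcal E)$ be the set of $\lambda\in\mathbf Q_+^n$ that satisfy the linear equations and give equal lengths to the two sides of each word equation, when $|x_i|=\lambda_i$ and $|a|=|b|=1$.

**Theorem 1.3.** *From a word system $\mathcal E$ one can compute a set $S$, an affine subspace $L\subseteq\mathbf Q^{\binom S2}$, and an affine bijection $\lambda\mapsto\mu_\lambda$ from $\Lambda(\mathcal E)$ onto the set of metrics in $L$, such that $\dim T_{\mu_\lambda}\le2$ for all $\lambda$, and:*

1. *If $\lambda$ is the length vector of a solution, then $\mu_\lambda$ is Eulerian-integral.*
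2. *Otherwise $\operatorname{frac}(\mu_\lambda)$ is a multiple of 4.*

Theorem 1.2 is immediate from Theorem 1.3 and the following recent theorem of Gambhir; see also [20].

**Theorem 1.4** ([5]). *Satisfiability of a finite conjunction of word equations and length equalities is undecidable over a two-letter alphabet, with empty words allowed.*

In Theorem 1.2 the terminal set is part of the input, and the question concerns a family of metrics. We make no claim about the complexity of computing the fractionality of a single metric. For a fixed terminal set we obtain the following, without using Theorem 1.4.

**Corollary 1.5.** *There is a finite set $S$ such that the first-order theory of $(\mathbf Q,+,<,1,M_S)$ is undecidable, where $M_S$ is the set of rational metrics on $S$ of fractionality at most 2.*

Our second result concerns the *blow-up* method of [8]. A commodity graph $H$ has *property P* if any three pairwise intersecting anticliques (maximal stable sets) have equal pairwise intersections. To such a graph Hirai associates a folder complex $\mathcal K_H^s$ and a metric $\mu_H^s$.

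The graph $H$ is *weakly-integral* if $\mu_H^s$ is Eulerian-integral. It is *sparsible* if $\mathcal K_H^s$ is a summand of a locally sparse folder complex; these notions are recalled in Sections 2 and 5. Sparsible graphs are weakly-integral. In [8, Section 7.3] it is left open whether the converse holds, and whether sparsible graphs have a nice characterization.

**Theorem 1.6.**

1. *There is a weakly-integral commodity graph on eight terminals that is not sparsible.*
2. *From an existential sentence $\Phi$ in the language of groups, without constants, one can construct in polynomial time a weakly-integral commodity graph that is sparsible if and only if $\Phi$ holds in the free group of rank 2. In particular, recognizing sparsible graphs is NP-hard, even among weakly-integral graphs.*

**Related work.** Folder complexes originate in Karzanov [11, 12] and Chepoi [1]. Our positive results rest on Hirai's integrality theorem for locally sparse complexes, and his treatment of the two-commodity rectangle [8, Section 6.2] is the closest precursor of our construction. The obstruction in Section 3 is akin to the orientation-reversing sequences of [11] and to the odd cycles of anticliques known for 0-1 weights [4].

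Reading a word equation as a system of identifications between intervals goes back to Makanin [17]. He also proved that the theory in Theorem 1.6 (2) is decidable [18].

For the related feasibility problem, Li and Liu have proved Karzanov's half-integrality conjecture, as reported in [15]. Our results do not depend on whether the constant 24 in Theorem 1.1 can be replaced by 4.

**Organization.** Section 2 constructs folder complexes from products of trees, and shows that labellings by reduced words make them locally sparse. Section 3 gives networks that force denominators divisible by 4. Section 4 combines the two to prove Theorem 1.3 and Corollary 1.5. Section 5, which depends only on Section 2, proves Theorem 1.6.

**Notation.** A metric may vanish on distinct points. The distance between two sets is the minimum distance between their points. Scaling a weight by a positive number affects neither its fractionality nor its Eulerian-integrality. A word in letters $\alpha^{\pm1}$ is *reduced* if no letter is followed by its inverse.

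## 2 Products of trees with fins

In Section 2.1 we collect the facts on folder complexes that we need. In Section 2.2 we introduce the complexes used throughout the paper.

### 2.1 Folder complexes

We follow [8, Sections 2 and 6]. A *folder* is a square or a *$K_{2,m}$-folder*, which consists of $m$ right isosceles triangles with a common hypotenuse. Edges other than hypotenuses are *legs*. An *F-complex* is a simply-connected complex of folders and legs, in which two folders share at most one leg or one vertex, and which satisfies:

**Flag condition:** no three legs at a vertex lie pairwise in three distinct folders.

The distance $d$ between vertices is measured in the graph of legs. All legs have the same length, which is 1 unless stated otherwise. This graph is a frame [1, 7, 11], and we use the following properties of it.

**(2.1)** The graph of legs is bipartite, and each of its 4-cycles lies in a folder. If two distinct neighbors of $w$ are closer to $z$ than $w$ is, then they have a common neighbor at distance $d(z,w)-2$ from $z$.

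The last property is the *quadrangle condition*.

*Orbits* are the classes of the equivalence relation on edges generated by being opposite in a square or lying in a common $K_{2,m}$-folder. An orientation is *admissible* if each folder has a *source* and a *sink* such that each of its edges leaves the source or enters the sink. On each orbit, an admissible orientation is unique up to reversal.

An F-complex is *locally sparse* if it has an admissible orientation and the following holds for every vertex $p$ and every admissibly oriented orbit $O$. Any two vertices reached from $p$, either along a leg of $O$ or as the sink of a folder with source $p$ and all edges in $O$, lie with $p$ in a common folder. In particular, two legs of one orbit that both leave, or both enter, a vertex lie in a common folder.

For a union $U$ of orbits, the *summand* $\mathcal K/U$ is obtained by contracting all edges outside $U$, and $\mathcal K\backslash U$ by contracting those in $U$. The folders of $\mathcal K/U$ are the images of the folders with all edges in $U$. Writing vertices and their images alike, we have by [8, Proposition 2.1]

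$$d_{\mathcal K}(x,y)=d_{\mathcal K/U}(x,y)+d_{\mathcal K\backslash U}(x,y).\tag{2.2}$$

A metric is *realized* in $\mathcal K$ if, up to scaling, it is the distance between vertices assigned to the terminals.

**Theorem 2.1** ([8, Theorems 2.2 and 6.3]). *A metric realized in an F-complex has a tight span of dimension at most 2. A metric realized in a locally sparse F-complex is Eulerian-integral.*

We apply the second statement together with the next lemma.

**Lemma 2.2.** *If Eulerian-integral weights $\mu_N$ on $S$ converge to $\mu$, then $\mu$ is Eulerian-integral.*

*Proof.* An inner Eulerian graph has finitely many integral multiflows. One of them is optimal for infinitely many $\mu_N$, and hence for $\mu$. □

### 2.2 Fins

Let $T,T'$ be finite trees, each with at least one edge. Their product $T\times T'$ is a complex of squares. A *diagonal* of length $|D|=n\ge0$ is a sequence $D=((u_i,u_i'))_{i=0}^n$, where $(u_i)$ and $(u_i')$ are simple paths in $T$ and $T'$. Each step of $D$ cuts a square into two triangles. A finite family $\mathcal D$ of diagonals is *noncrossing* if no square is cut in both possible ways.

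For each $D\in\mathcal D$, take the triangle $\{(i,j):0\le j\le i\le |D|\}$, subdivided by the integer grid. Glue its long side along $D$, with $(i,i)$ identified with $(u_i,u_i')$. We call this triangle the *fin* of $D$, and its vertex $s_D=(|D|,0)$ the *tip*. A square cut by $k\ge1$ diagonals becomes a $K_{2,k+2}$-folder. Denote the resulting complex by $\mathcal X=\mathcal X(T,T',\mathcal D)$.

**Lemma 2.3.** *If $\mathcal D$ is noncrossing, then $\mathcal X$ is an F-complex containing $T\times T'$ isometrically. For a vertex $z$ of $T\times T'$ and distinct members $D,D'$ of $\mathcal D$,*

$$d(s_D,z)=|D|+d(D,z),\qquad d(s_D,s_{D'})=|D|+|D'|+d(D,D').\tag{2.3}$$

*Proof.* The complex deformation retracts onto $T\times T'$, so it is simply-connected. By construction, two folders share at most a leg or a vertex.

We check the flag condition. At a vertex outside the product, each folder contains one horizontal and one vertical leg of a fin. So no three legs lie pairwise in folders. The same holds for three legs of the product.

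It remains to consider a triple containing a fin leg $e$ at a vertex of the product. The leg $e$ lies in the folder $F$ of a step of $D$, and in at most one other folder, a square of the fin. The other leg $e'$ of this square at the vertex lies, apart from the square, only in the folder $F'$ of the adjacent step. A violating triple would consist of $e$, $e'$ and a leg common to $F$ and $F'$. These two folders share no leg.

A path in a fin from $(i,i)$ to $(j,j)$ has length at least $2|i-j|$, which is the distance in the product. Thus the product is isometric. The tip has distance $|D|$ from every $(i,i)$, which gives (2.3). □

A *labelling* of a tree assigns a letter $\alpha^{\pm1}$ to each directed edge, with inverse letters for opposite directions. It is *reduced* if the edges leaving any one vertex have distinct letters. Subtrees of the Cayley tree of a free group are examples.

**Lemma 2.4.** *Suppose that $T,T'$ have reduced labellings, and that the two paths of each $D\in\mathcal D$ read the same word. Then $\mathcal D$ is noncrossing and $\mathcal X$ is locally sparse.*

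*Proof.* Orient each tree edge so that its letter is positive. A square can be cut only from the pair of tails to the pair of heads. Hence $\mathcal D$ is noncrossing.

The legs of the product inherit letters. If $D$ reads $w_1\cdots w_n$, label the fin legs $(i-1,j)\to(i,j)$ by $w_i$, and $(i,j-1)\to(i,j)$ by $w_j$. Opposite legs of a square then have the same letter. In a $K_{2,m}$-folder all legs have the same letter when directed from one end of the hypotenuse toward the other. Thus the letters define an admissible orientation, and all legs of an oriented orbit have the same letter.

Fix a vertex $p$ and a letter $\alpha$, possibly an inverse letter. We claim that the legs leaving $p$ with letter $\alpha$ lie in one folder.

If $p$ is outside the product, then by reducedness at most one of them is horizontal and at most one is vertical, and such legs lie in a folder. If $p$ is in the product, the same is true of the product legs. A fin leg leaving $p$ with letter $\alpha$ lies in the folder spanned by the two product legs with that letter. This proves the claim.

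Finally, a folder with source $p$ whose legs all have letter $\alpha$ contains at least two of these legs. It is therefore the same folder. □

## 3 Negative cycles force quarter-integrality

Here both trees are paths, so the product is a rectangle. We give an obstruction to half-integrality that can be read off from the diagonals.

### 3.1 Configurations

A *configuration* consists of a rectangle $R=[0,W]\times[0,W']$ and finitely many segments of slope $\pm1$ in its interior. All endpoints and corners are rational. A segment may degenerate to a point, in which case it has no interior points. We require that no point is interior to two segments.

Let $d$ be the $l_1$-distance on $R$, and let $|D|$ be the width of a segment $D$. Add a point $s_D$ for each $D$, and extend $d$ by (2.3). The result is a metric, because $D$ has diameter $2|D|$.

For $\kappa\in\{\pm1\}^2$, let $s_\kappa$ be the corner of $R$ that maximizes $\langle\kappa,\cdot\rangle$. Then

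$$d(p,s_\kappa)=\langle\kappa,s_\kappa-p\rangle\qquad(p\in R).\tag{3.1}$$

The *metric $\mu$ of the configuration* is the restriction of $d$ to the four corners and the points $s_D$.

Scale so that all coordinates of endpoints and corners are even integers. The segments then form a noncrossing family, since all their lattice points have an even coordinate sum. The distances in (2.3) are attained at lattice points. Lemma 2.3 and Theorem 2.1 therefore give $\dim T_\mu\le2$.

Define an infinite bipartite graph $\Gamma$ on the disjoint union of $[0,W]$ and $[0,W']$. Each interior point $(x,y)$ of a segment $D$ gives an edge $xy$, whose sign is the slope of $D$. A walk is *negative* if it has an odd number of negative edges, and *positive* otherwise.

**Proposition 3.1.** *If $\Gamma$ has a negative closed walk, then there is a graph $G$ on which $\mu$-MFP has a $1/k$-integral optimum only if 4 divides $k$.*

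### 3.2 Proof

A shortest negative closed walk is a cycle. Its edges are points $p_0,\dots,p_{m-1}$, with $p_i$ interior to a segment $D_i$. Put $p_m=p_0$ and $D_m=D_0$. The vectors $p_{i+1}-p_i$ are nonzero and alternately horizontal and vertical. Let $u_i$ be their unit directions.

Choose $v_0\in\{\pm1\}^2$ parallel to $D_0$. Given $v_i$, let $n_i$ be its component orthogonal to $u_i$. Let $v_{i+1}\in\{\pm1\}^2$ be the vector parallel to $D_{i+1}$ with the same component $n_i$. The two coordinates of $v_i$ have product equal to the slope of $D_i$. Since the cycle is negative,

$$v_m=-v_0.\tag{3.2}$$

**1. The graph.** The inner nodes of $G$ are $y_0,\dots,y_{m-1}$ and $y_*$. Its edges are:

- the cycle edges $e_i=y_iy_{i+1}$, with indices modulo $m$, of capacity 1;
- edges of capacity 1 from $y_*$ to $y_0$, $s_{(-1,1)}$ and $s_{(-1,-1)}$;
- edges from each $y_i$ to the four corners and to $s_{D_i}$, with capacities fixed below.

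Place $y_i$ at $p_i$, and place $y_*$ on the left side of $R$ at the height of $p_0$. Let $\ell(e)>0$ be the distance between the ends of $e$. Every path between terminals satisfies $\ell(P)\ge\mu(s_P,t_P)$. Call it *tight* if equality holds.

**2. An optimal multiflow.** Route flow along $(s_{-\kappa},y_i,y_{i+1},s_\kappa)$, with value $3/4$ for $\kappa=u_i+n_i$ and value $1/4$ for $\kappa=u_i-n_i$. Also route $1/2$ along each of the three paths

$$(s_{-\kappa},y_*,y_0,s_\kappa)\quad(\kappa=(1,\pm1)),\qquad (s_{(-1,1)},y_*,s_{(-1,-1)}).$$

These paths are tight by (3.1), and they saturate the cycle and the edges at $y_*$.

Let $a_i(\kappa)$ be their total value on $y_is_\kappa$. Then $\sum_\kappa a_i(\kappa)\le3$, and

$$\sum_\kappa a_i(\kappa)\kappa=\Big(u_{i-1}+\frac{n_{i-1}}2\Big)-\Big(u_i+\frac{n_i}2\Big)+\begin{cases}(1,0)&(i=0),\\0&(i\ne0),\end{cases}$$

where the index $-1$ means $m-1$.

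Take the inner product with $v_i$. The left side becomes $2(a_i(v_i)-a_i(-v_i))$. On the right, $\langle v_i,u_{i-1}-u_i\rangle$ is even. The other terms contribute $0$ if $i\ne0$, and $-1\pm1$ if $i=0$, by (3.2). Hence $a_i(v_i)-a_i(-v_i)$ is an integer. Add flow on the tight path $(s_{v_i},y_i,s_{-v_i})$ so that both of its edges have integer loads.

Let $w\in\{\pm1\}^2$ be orthogonal to $v_i$, and put $a=a_i(w)$ and $a'=a_i(-w)$. Since $\langle w,\cdot\rangle$ is constant on $D_i$, the paths

$$(s_w,y_i,s_{-w}),\qquad(s_w,y_i,s_{D_i}),\qquad(s_{-w},y_i,s_{D_i})$$

are tight. Give them the nonnegative values $(3-a-a')/2$, $(3-a+a')/2$ and $(3+a-a')/2$. Each of their three edges now has load 3.

Define the remaining capacities to be these integer loads. The multiflow saturates all edges and uses only tight paths, so it attains the upper bound $\sum_ec(e)\ell(e)$. Consequently:

**(3.3)** Every optimal multiflow saturates all edges and uses only tight paths.

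**3. Parity.** Cut the cycle open by letting $e_{m-1}$ end at a new node $y_m$. For small $|\varepsilon|$, move $y_i$ to $p_i+\varepsilon v_i$ for $0\le i\le m$. Move $y_*$ vertically so that it stays at the height of $y_0$.

The edges $e_i$ and $y_*y_0$ stay parallel to the axes, and $y_i$ stays on $D_i$. Thus each edge gets length $\ell(e)+\varepsilon\delta(e)$, where

$$\delta(e_i)=\langle u_i,v_{i+1}-v_i\rangle,\qquad\delta(y_is_\kappa)=-\langle\kappa,v_i\rangle,\qquad\delta(y_is_{D_i})=0.$$

These numbers are even, while $\delta=\pm1$ on the three unit edges at $y_*$. Hence $\sum_ec(e)\delta(e)$ is odd.

We claim that $\delta(P)\in4\mathbf Z$ for every tight path $P$ of $G$. If $P$ avoids $e_{m-1}$, the triangle inequality gives $\ell(P)+\varepsilon\delta(P)\ge\ell(P)$ for both signs of $\varepsilon$. So $\delta(P)=0$.

Otherwise, direct $P$ so that it traverses $e_{m-1}$ toward $y_0$. Split it at $y_0$ into a first part $P'$ and a second part $P''$. Move $P'$ with parameter $\varepsilon$, treating its last node as $y_m$, and move $P''$ with parameter $-\varepsilon$. By (3.2) the two parts still meet, at $p_0-\varepsilon v_0$. The triangle inequality now gives $\delta(P')=\delta(P'')$. The path $P''$ contains zero or two edges at $y_*$, so $\delta(P'')$ is even. This proves the claim.

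If $f$ is a $1/k$-integral optimum, then by (3.3)

$$\sum_ec(e)\delta(e)=\sum_Pf(P)\delta(P)\in\frac4k\mathbf Z.$$

The left side is odd, so 4 divides $k$. □

## 4 Encoding word equations

We now prove Theorem 1.3. We build a configuration in which the letter $b$ is the letter $a$ read backward. A chain of identifications that forces $a=b$ then becomes a negative closed walk.

### 4.1 Construction

Let $\lambda\in\Lambda(\mathcal E)$. The *symbols* are $a,b,x_i$, together with new symbols $c,h,x_i'$. Their lengths are

$$|a|=|b|=|c|=1,\qquad|h|=1/2,\qquad|x_i|=|x_i'|=\lambda_i.$$

Add to the word equations of $\mathcal E$ the formal equations

$$b=a^{-1},\qquad c=hh^{-1},\qquad x_i'c=cx_i'\quad(1\le i\le n),\tag{4.1}$$

where $\sigma^{-1}$ has the same length as $\sigma$.

On the horizontal axis, lay out one interval for each side of each equation, with the length of that side. Divide it into consecutive subintervals for the occurrences of symbols. On the vertical axis, lay out one interval for each equation and one for each symbol, again with the corresponding lengths. On both axes use a fixed order, and leave gaps of length 1 between the intervals and at both ends. This defines $R$.

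There are two kinds of segments:

- For each side of an equation, take the diagonal of slope $+1$ of the square formed by the interval of the side and the interval of the equation.
- For each occurrence of $\sigma^{\pm1}$, take the diagonal of slope $\pm1$ of the square formed by its subinterval and the interval of $\sigma$.

They have the following property.

**(4.2)** For any two segments there is an axis on which the projection of one ends no later than the projection of the other begins. The axis and the order do not depend on $\lambda$.

So we have a configuration. Let $\mu_\lambda$ be its metric. By Section 3.1, $\dim T_{\mu_\lambda}\le2$.

Suppose that $D$ lies to the left of $D'$. Then $d(D,D')$ is attained at the right end of $D$ and the left end of $D'$. Indeed, sliding a point toward that end reduces the horizontal distance by at least as much as it increases the vertical distance. The same argument applies to vertical separation and to distances from corners.

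The coordinates of all endpoints are affine in $\lambda$, and they come in a fixed order on each axis, with ties allowed. Hence $\lambda\mapsto\mu_\lambda$ is affine, with computable coefficients.

Let $L$ be the affine hull of its image, which can be computed by linear programming. If $\kappa$ is orthogonal to the prescribed direction of $D$, then

$$\mu_\lambda(s_D,s_\kappa)+\mu_\lambda(s_D,s_{-\kappa})-\mu_\lambda(s_\kappa,s_{-\kappa})=2|D|.$$

Every $\lambda_i$ occurs as some $|D|$, so the map is injective. The identity extends to the affine hull of $\Lambda(\mathcal E)$. If a point of this hull has a metric as its image, then the triangle inequality gives $\lambda\ge0$, so the point lies in $\Lambda(\mathcal E)$. Thus the metrics in $L$ are exactly the $\mu_\lambda$.

### 4.2 Proof of Theorem 1.3 (1)

Fix a solution with length vector $\lambda$, two letters $\alpha,t$, and an integer $N\ge3$. Assign words to the symbols, and to the two formal inverses, by

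$$\omega(a)=t\alpha^{2N-2}t,\qquad\omega(b)=\omega(a^{-1})=t\alpha^{-(2N-2)}t,$$

$$\omega(h)=t\alpha^{N-2}t,\qquad\omega(h^{-1})=t\alpha^{-(N-2)}t,$$

$$\omega(c)=\omega(h)\omega(h^{-1}),\qquad\omega(x_i')=\omega(c)^{\lambda_i}.$$

Obtain $\omega(x_i)$ by substituting $\omega(a)$ and $\omega(b)$ into the value of $x_i$. Each $\omega(\sigma)$ has length $2N|\sigma|$. The two sides of every equation, including those in (4.1), receive the same word.

Scale the configuration by $2N$. Label each interval by its word, and each gap by $t^{2N}$. Both axes read reduced words, because $t^{-1}$ does not occur and $\alpha$ is never adjacent to $\alpha^{-1}$.

Every segment of slope $+1$ reads the same word on both axes. The two segments of slope $-1$ do so after their first and last steps are deleted. By Lemma 2.4 and Theorem 2.1, the configuration with these four steps deleted has an Eulerian-integral metric $\nu_N$.

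By (2.3), each entry of $\nu_N-2N\mu_\lambda$ is at most 8 in absolute value. Thus $\nu_N/(2N)\to\mu_\lambda$, and Lemma 2.2 applies. □

### 4.3 Proof of Theorem 1.3 (2)

The fractionality of $\mu_\lambda$ is finite by Theorem 1.1. By Proposition 3.1, it suffices to find a negative closed walk in $\Gamma$.

Write $(\sigma,\theta)$ for the point at height $\theta$ within the interval of the symbol $\sigma$. Consider a position $\tau$ of an equation that is interior to an occurrence on each side. Passing through the intervals of the two sides and of the equation gives a walk of four edges from some $(\sigma,\theta)$ to some $(\sigma',\theta')$. Here $\theta$ and $\theta'$ are the offsets of $\tau$ in the two occurrences, measured from the right end for an inverse. The sign of the walk is the product of the two exponents.

**Case 1: some $\lambda_i$ is not an integer.** Put $\theta=(\lambda_i-\lfloor\lambda_i\rfloor)/2$, so that $0<\theta<1/2$. Use the equation $x_i'c=cx_i'$ at the positions $\theta+j$ for $0\le j\le\lfloor\lambda_i\rfloor+1$. This gives a positive walk through

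$$(c,\theta),\ (x_i',\theta),\ (x_i',\theta+1),\ \dots,\ (x_i',\theta+\lfloor\lambda_i\rfloor),\ (c,1-\theta).$$

The equation $c=hh^{-1}$ joins $(c,1-\theta)$ to $(h,\theta)$ by a negative walk, and $(h,\theta)$ to $(c,\theta)$ by a positive walk. Together these form a negative closed walk.

**Case 2: $\lambda$ is integral.** The points $(x_i,j-\frac12)$ with $1\le j\le\lambda_i$ stand for the letters of the unknowns. Consider them together with $(a,\frac12)$ and $(b,\frac12)$. Identify two of these points whenever an equation of $\mathcal E$ puts them at the same position.

Suppose that $(a,\frac12)$ and $(b,\frac12)$ fall into different classes. Assigning $a$ to the class of the first and $b$ to all other classes gives a solution with length vector $\lambda$, contrary to the assumption. Hence the two points are joined by a positive walk. The equation $b=a^{-1}$ at position $\frac12$ joins them by a negative walk. □

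### 4.4 Proof of Corollary 1.5

Apply Theorem 1.3 to the system $x=az$, $zb=bz$, $xy=yx$. Its solutions are $z=b^m$, $x=ab^m$, $y=x^k$ with $m,k\ge0$.

The condition $\mu_\lambda\in M_S$ therefore lets us define the positive integers and their divisibility relation. As in [19], squaring is then definable by $\operatorname{lcm}(p,p+1)=p^2+p$, and so is multiplication. Thus the structure interprets arithmetic, and its theory is undecidable. □

## 5 Blow-ups and free groups

We introduce a family of commodity graphs for which sparsibility is equivalent to solving equations and inequations in a free group. Weak integrality follows already from an approximate solution. The gap between the two conditions gives Theorem 1.6.

### 5.1 Commodity graphs of schemes

A *scheme* consists of disjoint finite sets $A,B$, each of size at least 2, and a finite set $\mathcal R$ of formal relations

$$a^{-1}a'=b^{-1}b'\qquad(a\ne a'\text{ in }A,\quad b\ne b'\text{ in }B).$$

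The *ends* of this relation are $(a,b)$ and $(a',b')$.

The commodity graph $H$ of the scheme has terminal set $(A\times B)\cup\mathcal R$. Two terminals are *nonadjacent* exactly when they are pairs with a common coordinate, or when one is a relation and the other is one of its ends.

The anticliques of $H$ are the rows and columns of $A\times B$, and the pairs formed by a relation and one of its ends. Two anticliques share at most one terminal, and every stable triple lies in a row or a column. Hence $H$ has property P.

For these graphs, the complex $\mathcal K_H^s$ of [8, Section 7.1] is as follows. It has a center $o$ and a leg $oq_Q$ for each anticlique $Q$. For each terminal $s$ it has a folder $F_s$, whose legs are $oq_Q$ and $q_Qs$ for $Q\ni s$. This folder is a square if $s$ lies in exactly two anticliques, and otherwise it has hypotenuse $os$. Legs have length $1/4$. The resulting metric $\mu_H^s$ is 1 on the edges of $H$ and $1/2$ on its nonedges.

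Equivalently:

**(5.1)** $\mathcal K_H^s=\mathcal X(T_A,T_B,\mathcal D)$, where $T_A,T_B$ are the stars with leaf sets $A,B$. Each relation gives the diagonal of length 2 between its ends, and sits at the tip of that fin.

Let $g$ map $A\cup B$ into a free group. We call $g$ a *solution* if it satisfies all relations and is injective on $A$ and on $B$.

We call $g$ a *weak solution* if, for some basis letter $t$, the cosets $g(a)\langle t\rangle$ are distinct for $a\in A$, the cosets $g(b)\langle t\rangle$ are distinct for $b\in B$, and each relation holds in the form

$$g(a)^{-1}g(a')=t^i\,g(b)^{-1}g(b')\,t^{-j}\tag{5.2}$$

with integers $i,j$ depending on the relation.

**Proposition 5.1.**

1. *$H$ is sparsible if and only if the scheme has a solution.*
2. *If the scheme has a weak solution, then $H$ is weakly-integral.*

The proof is given in Section 5.3. We first derive Theorem 1.6.

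### 5.2 Proof of Theorem 1.6

**(1).** Take $A=\{a_0,a_1,a_2\}$ and $B=\{b_0,b_1\}$, with the relations

$$a_0^{-1}a_1=b_0^{-1}b_1,\qquad a_0^{-1}a_2=b_0^{-1}b_1.$$

The graph $H$ has eight terminals. The relations force $g(a_1)=g(a_2)$, so there is no solution. A weak solution is given by

$$g(a_0)=g(b_0)=1,\qquad g(a_1)=g(b_1)=\alpha,\qquad g(a_2)=t\alpha.$$

**(2).** Free groups of rank 2 and of countably infinite rank embed into each other, so they satisfy the same existential sentences. We may therefore use new basis letters freely.

We first reduce $\Phi$ to equations and a single inequation, by standard commutator devices. Push the negations down to the atoms. For each subformula $\psi$ of the quantifier-free part, introduce an unknown $y_\psi$ and the equations below, with new unknowns $u,v,z$ each time.

| $\psi$ | equations |
|---|---|
| $w\ne1$ | $y_\psi=w$ |
| $w=1$ | $y_\psi=[u,v]$, $\ [w,u]=[w,v]=1$ |
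| $\psi_1\wedge\psi_2$ | $y_\psi=[y_{\psi_1},\,zy_{\psi_2}z^{-1}]$ |
| $\psi_1\vee\psi_2$ | $y_\psi=y_{\psi_1}zy_{\psi_2}z^{-1}$ |

Nontrivial elements of a free group have cyclic centralizers. By induction, therefore, $y_\psi\ne1$ implies $\psi$.

Conversely, any assignment of the original variables extends so that $y_\psi\ne1$ for every true $\psi$. Send $u,v,z$ to new basis letters, except that $u=v=1$ for a false atom $w=1$. Thus $\Phi$ holds exactly when the equations can be satisfied with $y\ne1$, where $y$ is the unknown of the whole formula.

Introduce unknowns for inverses and for prefixes of the relators. We may then assume that all equations have the form $x_0x_1x_2=1$. We may also assume that they include $eee=1$, and all permutations of $x\bar xe=1$ for each unknown $x$. Here $e$ stands for the identity and $\bar x$ for the inverse of $x$.

We now define the scheme. It uses three copies of each unknown, as do the encodings of group presentations by Dowling geometries [14]. Indices $k$ are taken modulo 3.

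- For each unknown $x$ and each $k$, put $b_{x,k},b_{x,k}'$ into $B$. Write $V_k(x)=b_{x,k}^{-1}b_{x,k}'$.
- For each equation $\tau:x_0x_1x_2=1$, put $a_{\tau,0},a_{\tau,1},a_{\tau,2}$ into $A$, with the relations $a_{\tau,k}^{-1}a_{\tau,k+1}=V_k(x_k)$.
- Put $a_0,a_1,a_2$ into $A$, with the relations $a_0^{-1}a_1=V_0(e)$ and $a_0^{-1}a_2=V_0(y)$.

The scheme and its commodity graph are constructed in polynomial time.

Let $\varphi$ be an assignment satisfying the equations. With new basis letters $\gamma_k,\beta_{x,k},\beta_\tau,\beta$, set

$$g(b_{x,k})=\beta_{x,k}\gamma_k,\qquad g(b_{x,k}')=\beta_{x,k}\varphi(x)\gamma_{k+1},$$

$$g(a_{\tau,k})=\beta_\tau\varphi(x_0\cdots x_{k-1})\gamma_k\qquad(k=0,1,2),$$

$$g(a_0)=\beta\gamma_0,\qquad g(a_1)=\beta\gamma_1,\qquad g(a_2)=\beta\varphi(y)\gamma_1.$$

All relations hold. Any two of these values, other than $g(a_1)$ and $g(a_2)$, differ in their first or last letter. So $g$ is a solution if $\varphi(y)\ne1$.

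If instead we take $\varphi\equiv1$ and replace $g(a_2)$ by $\beta\gamma_0t\gamma_0^{-1}\gamma_1$, we obtain a weak solution. Hence $H$ is always weakly-integral.

Conversely, evaluate the $V_k(x)$ at a solution $g$. Since $V_0(e)V_1(e)V_2(e)=1$, there are elements $\gamma_k$ with $V_k(e)=\gamma_k^{-1}\gamma_{k+1}$. Put

$$\varphi_k(x)=\gamma_kV_k(x)\gamma_{k+1}^{-1}.$$

Then $\varphi_k(e)=1$, and $\varphi_0(x_0)\varphi_1(x_1)\varphi_2(x_2)=1$ for every equation. The permutations of $x\bar xe=1$ give $\varphi_k(x)=\varphi_l(\bar x)^{-1}$ for all $k\ne l$. Hence $\varphi_0=\varphi_1=\varphi_2$, and this assignment satisfies the equations. Finally, $g(a_1)\ne g(a_2)$ gives $\varphi_0(y)\ne1$.

By Proposition 5.1, $H$ is sparsible exactly when $\Phi$ holds. NP-hardness follows by writing propositional variables as atoms $x_i=1$. □

### 5.3 Proof of Proposition 5.1

**The if part of (1).** Let $g$ be a solution and $t$ a new basis letter. In the Cayley tree, let $T$ be the subtree spanned by the elements $g(a)t$, and $T'$ the subtree spanned by the elements $g(b)t$.

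For each relation, the path from $g(a)t$ to $g(a')t$ and the path from $g(b)t$ to $g(b')t$ read the same reduced word. They form a diagonal, and the resulting complex $\mathcal X$ is locally sparse by Lemma 2.4.

Let $U$ be the union of the orbits with letter $t^{\pm1}$. By injectivity, contracting the other edges turns $T,T'$ into the stars $T_A,T_B$. Each diagonal keeps only its first and last steps. Hence $\mathcal X/U=\mathcal K_H^s$ by (5.1).

**Part (2).** Let $g$ be a weak solution, which we may take in a free group of finite rank. For large $N$, let $T=T'$ be a sufficiently large ball in the Cayley tree. Place the terminal $(a,b)$ at $(g(a)t^N,g(b)t^N)$.

For a relation satisfying (5.2), pair the path from $g(a)t^{N+i}$ to $g(a')t^{N+j}$ with the path from $g(b)t^N$ to $g(b')t^N$. Both read the reduced form of $t^{-N}g(b)^{-1}g(b')t^N$, so they form a diagonal $D$. Place the relation at its tip. By Lemma 2.4 and Theorem 2.1, the resulting metric $\nu_N$ is Eulerian-integral.

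Since the cosets are distinct,

$$d(g(a)t^k,g(a')t^{k'})=k+k'+O(1)\qquad(a\ne a',\ \ k,k'\ge0),$$

and likewise for $B$. So the paths $(g(a)t^k)_{0\le k\le N}$ have, up to bounded error, the distances of the arms of $T_A$ scaled by $N$. The same holds for $T_B$. Moreover $|D|=2N+O(1)$, and $D$ is within bounded Hausdorff distance of

$$\{(g(a)t^k,g(b)t^k),\ (g(a')t^k,g(b')t^k):0\le k\le N\}.$$

Comparing (2.3) with (5.1), we get $\nu_N/(4N)\to\mu_H^s$. Lemma 2.2 completes the proof of (2).

**The only-if part of (1).** Suppose that $\mathcal K_H^s=\mathcal K/U$ with $\mathcal K$ locally sparse. Use unit leg-length and fix an admissible orientation. A leg traversed forward *reads* its orbit, regarded as a basis letter of a free group. Traversed backward, it reads the inverse letter. Opposite legs of a 4-cycle, traversed in parallel, read the same letter.

Call a walk *straight* if any two consecutive legs are distinct and lie in no common folder. By local sparsity, a straight walk reads a reduced word. We need three facts about distances.

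**(5.3)** Let $v_0\cdots v_n$ be straight, with $n\ge1$. For any vertex $z$, the sequence $d(z,v_i)$ first decreases and then increases, in unit steps, where either phase may be empty. Moreover, $v_{n-1}$ is the only neighbor of $v_n$ that is closer to $v_0$.

The steps are $\pm1$ by bipartiteness. At an interior local maximum, the quadrangle condition would put two consecutive legs into a 4-cycle, and hence into a folder. This proves the first statement, and shows that straight walks are shortest paths.

The second statement is clear for $n=1$. For $n\ge2$, another closer neighbor of $v_n$ would share with $v_{n-1}$ a neighbor at distance $n-2$ from $v_0$. By induction this neighbor is $v_{n-2}$, and again two consecutive legs lie in a 4-cycle.

**(5.4)** Let $uv,u'v'$ be legs with $d(u,u')=d(v,v')=m$ and $d(u,v')=d(v,u')=m+1$. Then there are shortest paths $(u_i)$ from $u$ to $u'$ and $(v_i)$ from $v$ to $v'$ such that every $u_iv_i$ is a leg. In particular, $uv$ and $u'v'$ read the same letter.

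For $m\ge1$, take a neighbor $u_1$ of $u$ that is closer to $u'$. The vertices $u_1$ and $v$ are distinct, and both have distance $m$ from $v'$. The quadrangle condition gives a common neighbor $v_1$ at distance $m-1$ from $v'$. Apply induction to $u_1v_1$ and $u'v'$.

**(5.5)** Suppose that $y_1,y_2,y_3,y_4$ are joined cyclically by straight paths of positive length, and that the two paths at each $y_i$ begin with different legs. Then the paths from $y_1$ to $y_2$ and from $y_4$ to $y_3$ read the same word.

By (5.3), any two consecutive sides form a shortest path. Computing $d(y_1,y_3)$ and $d(y_2,y_4)$ in two ways shows that opposite sides have equal lengths.

Write the two paths in question as $(u_i)_{i=0}^n$ and $(u_j')_{j=0}^n$, and let $m$ be the length of the other two. Then $d(u_i,u_0')=m+i$ and $d(u_i,u_n')=m+n-i$. Now (5.3) forces $d(u_i,u_j')=m+|i-j|$. So (5.4) applies to each pair of corresponding legs, which proves (5.5).

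We next associate a tree with each anticlique. For every terminal $s$, choose a folder of $\mathcal K$ that maps isomorphically onto $F_s$. Let $x_s$, $y_s$ and $z_{s,Q}$ be its vertices over $o$, $s$ and $q_Q$.

Fix an anticlique $Q$ and $s,s'\in Q$. By (2.2), the legs $x_sz_{s,Q}$ and $x_{s'}z_{s',Q}$ satisfy the hypothesis of (5.4), and the two shortest paths it provides contain no leg of $U$. Each 4-cycle between these paths has legs both inside and outside $U$, so its folder is a square.

Let $Y_Q$ be the union of the paths from $z_{s,Q}$ to $z_{s',Q}$ obtained in this way and of the legs $z_{s,Q}y_s$. It is connected, and the vertices $y_s$ are leaves.

Every other vertex $z$ of $Y_Q$ lies over $q_Q$ and is an end of a leg $e_z$ over $oq_Q$. This leg is unique by (2.2). Each leg of $Y_Q$ at $z$ lies with $e_z$ in a folder that has no further leg at $z$. By the flag condition, two legs of $Y_Q$ at $z$ lie in no common folder. Hence every nonbacktracking walk in $Y_Q$ is straight, and $Y_Q$ is a tree.

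For $s,s'\in Q$, let $w(s,s')$ be the word read from $y_s$ to $y_{s'}$ in $Y_Q$. Within each anticlique,

$$w(s,s')w(s',s'')=w(s,s''),\qquad w(s,s')\ne1\quad(s\ne s').\tag{5.6}$$

For an induced 4-cycle $s_1s_2s_3s_4$ in the complement of $H$, consecutive edges belong to different anticliques. Thus (5.5) gives

$$w(s_1,s_2)=w(s_4,s_3).\tag{5.7}$$

Apply (5.7) to the rectangles of $A\times B$. Together with (5.6), it yields a map $g$, injective on $A$ and on $B$, such that

$$w((a,b),(a',b))=g(a)^{-1}g(a'),\qquad w((a,b),(a,b'))=g(b)^{-1}g(b').$$

Finally, let $r$ be a relation with ends $(a,b)$ and $(a',b')$. Each of $(a,b')$ and $(a',b)$ completes the path $(a,b),r,(a',b')$ to an induced 4-cycle of the complement of $H$. Two applications of (5.7) give

$$g(a)^{-1}g(a')=w((a,b),r)=g(b)^{-1}g(b').$$

Hence $g$ is a solution. □
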